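\documentclass[journal,onecolumn,10pt,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Regret Proof for Client Selection with Fairness Guarantee in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
RBCS-F, an algorithm of Huang et al., selects clients in federated learning by combining virtual queues with optimistic estimates of the model exchange time. Its main guarantee is a time average regret of $N(1+\beta^2)/(2V)+O(\log T/\sqrt T)$. We give a short, self-contained proof of this bound for the unchanged algorithm. The proof has one lemma: the expected amount by which a ridge estimate overshoots its confidence radius is $O(1/\sqrt t)$. It needs no high-probability event, stopping time, union bound or auxiliary policy, and it yields the fairness guarantee too. The published statement requires a correction. Read literally it is false, because an expected maximum is not a maximum of expectations. We prove the published bound, with an explicit value of its constant, for regret measured by mean exchange times. For realized times we prove it with an extra term $R\sqrt{2\log m}$, where $m$ is the number of clients per round and $R$ is the noise level, and we show that this term is asymptotically sharp.
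\end{abstract}}
\maketitle

\section{Introduction}
\subsection{Background}
In synchronous Federated Learning (FL), a server selects a few clients in each round and waits for the slowest of them. Favoring fast clients shortens the rounds but leaves the data of the others unused. Huang, Lin, Wu, He, Li and Zomaya \cite{huang} therefore minimize the average round length while requiring each of $N$ clients to be selected at a long-term rate of at least $\beta$. Their algorithm, RBCS-F, learns the clients' speeds online and weighs speed against fairness through a parameter $V$.

Their main theorem \cite[Theorem 3]{huang} asserts that, for a constant $K$ and with probability at least $(1-\delta)^2$, the time average regret $R(T)$ is at most
\begin{equation}\label{eq:claim}
B_K(T)\triangleq\frac{\Gamma}{V}+\max\{K,1\}\,A_T\sqrt{\frac{6\ell_T}{T}},
\end{equation}
where
\[
\Gamma=\frac{N(1+\beta^2)}2,\qquad
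\ell_T=\log\Big(1+\frac{TL^2}{3\lambda}\Big),\qquad
A_T=\max\Big\{2R\sqrt{3\log\tfrac{1+TL^2/\lambda}{\delta}}+\sqrt\lambda\,S,\ 1\Big\}.
\]
The parameters are recalled in Sections \ref{sec:model} and \ref{sec:alg}.

\subsection{Motivations}
The proof in \cite{huang} passes through a conditional drift theorem, an auxiliary policy that sees the exchange times, and two results imported from \cite{aps}. One of these results provides an event on which a client's confidence intervals hold at all times. Such an event fits the problem poorly. The queue argument and the regret both involve unconditional expectations, so the failure of the event has to be paid for. At a fixed $\delta$, paying for it leaves a term that does not vanish as $T$ grows. It turns out to be easier to drop the event and ask \emph{by how much} an interval misses on average.

\subsection{Contributions}
\begin{enumerate}
\item We bound the expected overshoot at a fixed time (Lemma \ref{lem}). The key observation is that the width of the interval cancels one eigenvalue in the determinant of the design matrix.
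\item We deduce \eqref{eq:claim} by summing one inequality that holds on every sample path (Theorem \ref{thm:regret}). The result covers all $T$, $V$, $\lambda$ and $\delta$, allows contexts that depend on earlier selections, and has no failure probability. The whole proof is in Appendices \ref{app:lem} and \ref{app:thm}, and it imports no result on bandits or queues.
\item We read the fairness guarantee \cite[Theorem 4]{huang} off the same inequality, with a rate (Theorem \ref{thm:fair}).
\item We show that the literal statement in \cite{huang} fails for every $K$, so it cannot be proved as printed. Our statement differs in two ways. It charges a round by its largest \emph{mean} exchange time, or else adds $R\sqrt{2\log m}$ to the bound. It also makes a hypothesis of the property of the optimal policy that the original proof takes for granted. Section \ref{sec:examples} shows that neither change can be dropped.
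\end{enumerate}

\section{Related Works}
Virtual queues and the drift-plus-penalty method are developed by Neely \cite{neely}. Li, Liu and Ji \cite{llj} combine them with optimistic estimates to obtain fairness in combinatorial bandits, and both \cite{huang} and Xia et al.\ \cite{xia} bring this combination to FL. The analysis closest to ours is that of Liu, Li, Shi and Ying \cite{llsy} for constrained linear bandits. They compare the chosen action directly with the benchmark, as we do. They also use the confidence sets of \cite{aps}, with a radius tuned to the horizon so that failure has probability $1/T$. RBCS-F has no such tuning. Sarkar and Sinha \cite{ss} give a simple regret decomposition for constrained contextual bandits, for a different algorithm based on regression oracles.

Two classical computations remain in our proof, and we write both out. One is a Gaussian average of exponential supermartingales, the method of mixtures \cite{dkl}, which is also the first step toward the uniform bound of \cite{aps}. The other is the telescoping of determinants \cite{dhk,aps}. The idea of paying for a failure of optimism by its expected size appears in the analysis of finite-armed bandits \cite{ab} and of Bayesian regret \cite{rvr}. What we add is the cancellation \eqref{eq:cancel}, which makes this idea work for adaptive ridge regression at the usual radius. We are not aware of an earlier statement of Lemma \ref{lem}. Ben Yahmed et al.\ \cite{by} dispense with valid confidence sets in another way, using curvature of the action set.

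It is well known that an expected maximum is not determined by the means \cite{chen}. Aoki and Nakamura \cite{an} give a path selection instance in which this defeats an algorithm based on means. Our first counterexample applies the same phenomenon to RBCS-F.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{huang}. Throughout, $[z]^+=\max\{z,0\}$ and $\|\bm v\|_{\mathbf M}=\sqrt{\bm v^\top\mathbf M\bm v}$. Unmarked norms are Euclidean, and a maximum over the empty set is $0$.

\subsection{Basic Assumptions on the System Model}
\subsubsection{Availability and Selection}
In round $t$ the scheduler sees the availability vector $\bm I_t\in\{0,1\}^N$ and a context $\bm c_{t,n}\in\mathbb R^3$ for each client $n$. It chooses $\cS_t$ from the family $\cC_t$ of sets of exactly $\min\{m,\sum_n I_{t,n}\}$ available clients. We write $\bm x_t$ for the indicator vector of $\cS_t$. Contexts may depend on the past in any way. In \cite{huang} they contain a cold-start flag determined by the preceding selection.

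\subsubsection{Model Exchange Time}
Client $n$ takes time
\[
\tau_{t,n}=\tau^*_{t,n}+\epsilon_{t,n},\qquad \tau^*_{t,n}=\bm c_{t,n}^\top\bm\theta_n^*\in[0,\kappa],
\]
where $\|\bm c_{t,n}\|\le L$ and the unknown vector $\bm\theta^*_n$ has $\|\bm\theta_n^*\|\le S$. Here $L,S>0$, and one may always take $\kappa=LS$. Let $\cF_t$ contain the whole history before round $t$, together with the availability, contexts and selections of round $t$. The noise is conditionally centered and $R$-sub-Gaussian:\footnote{The assumption displayed in \cite{huang} conditions only on the client's own history. Its use of \cite{aps} requires the selections to be measurable as well, so we read it as \eqref{eq:subg}. No independence between clients is assumed.}
\begin{equation}\label{eq:subg}
\E\big[e^{\Lambda\epsilon_{t,n}}\mid\cF_t\big]\le e^{\Lambda^2R^2/2}\qquad(\Lambda\in\mathbb R).
\end{equation}
The length of the round is $f(\cS_t,\bm\tau_t)$, where $f(\cS,\bm\tau)=\max_{n\in\cS}\tau_n$.

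\subsubsection{Long-Term Fairness}
Given $\beta\in[0,1]$, the aim is to minimize the long-term average round length subject to
\begin{equation}\label{eq:fair}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E[x_{t,n}]\ge\beta\qquad\text{for all }n.
\end{equation}
RBCS-F tracks this constraint with the virtual queues
\begin{equation}\label{eq:queue}
Z_{1,n}=0,\qquad Z_{t+1,n}=[Z_{t,n}+\beta-x_{t,n}]^+ .
\end{equation}

\subsection{Regret and the Reference Policy}
\begin{definition}
A \emph{reference} is a sequence of $\cF_t$-measurable sets $\cS_t^*\in\cC_t$, with indicator vectors $\bm x_t^*$. The \emph{realized regret} and the \emph{mean regret} against it are
\[
R(T)=\frac1T\sum_{t=1}^T\E\big[f(\cS_t,\bm\tau_t)-f(\cS_t^*,\bm\tau_t)\big],\qquad
\widetilde R(T)=\frac1T\sum_{t=1}^T\E\big[f(\cS_t,\bm\tau^*_t)-f(\cS_t^*,\bm\tau^*_t)\big].
\]
The reference is \emph{fair} if
\begin{equation}\label{eq:ref}
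\E\langle\bm Z_t,\beta\one-\bm x_t^*\rangle\le0\qquad\text{for all }t.
\end{equation}
\end{definition}
The quantity $R(T)$ is the regret of \cite[Definition 1]{huang}. As there, both selections are evaluated on the same exchange times. Condition \eqref{eq:ref} is all that \cite[Appendix C]{huang} uses about the optimal policy, besides $\cS_t^*\in\cC_t$. It holds whenever $\E[x^*_{t,n}\mid\bm Z_t]\ge\beta$ for all $t$ and $n$. In particular, it holds for every stationary randomized policy that satisfies \eqref{eq:fair} and acts on observations drawn afresh in each round from a fixed law. Such policies are the usual benchmark \cite{neely,llj}.

\section{Algorithm and Analysis}\label{sec:alg}
\subsection{The Algorithm}
Fix $V\ge0$, $\lambda>0$ and $\delta\in(0,1)$. RBCS-F computes the ridge estimates
\[
\mathbf H_{t,n}=\lambda\mathbf I+\sum_{s\le t}x_{s,n}\bm c_{s,n}\bm c_{s,n}^\top,\qquad
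\hat\tau_{t,n}=\bm c_{t,n}^\top\mathbf H_{t-1,n}^{-1}\sum_{s<t}x_{s,n}\tau_{s,n}\bm c_{s,n},
\]
and the optimistic times $\bar\tau_{t,n}=[\hat\tau_{t,n}-\alpha_tw_{t,n}]^+$, where
\[
w_{t,n}=\|\bm c_{t,n}\|_{\mathbf H_{t-1,n}^{-1}},\qquad
\alpha_t=R\sqrt{3\log\tfrac{1+tL^2/\lambda}{\delta}}+\sqrt\lambda\,S .
\]
It then selects, with any rule for ties,
\begin{equation}\label{eq:rule}
\cS_t\in\operatorname*{argmin}_{\cS\in\cC_t}\Big\{Vf(\cS,\bar{\bm\tau}_t)-\sum_{n\in\cS}Z_{t,n}\Big\}.
\end{equation}

\subsection{Theoretical Analysis}
\subsubsection{Regret and Fairness Guarantee}
Define the \emph{overshoot}
\[
\rho_{t,n}=\big[\,|\hat\tau_{t,n}-\tau^*_{t,n}|-\alpha_tw_{t,n}\big]^+ .
\]
A confidence interval widened by $\rho_{t,n}$ is always correct. Our only lemma says that the widening is small on average.

\begin{lemma}\label{lem}
For all $t$ and $n$, $\ \E[\rho_{t,n}]\le R\,\delta^{3/2}/\sqrt t$.
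\end{lemma}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

\begin{theorem}\label{thm:regret}
Put
\[
E_T=\max\{\kappa,2\alpha_T\}\sqrt{\frac{6N\ell_T}{T}}+\frac{4NR\,\delta^{3/2}}{\sqrt T},\qquad
K=\sqrt N\max\{\kappa,2\}+\frac{N\delta^{3/2}}{2\ell_1}.
\]
For every $V>0$, every $T\ge1$ and every fair reference, RBCS-F satisfies
\begin{equation}\label{eq:main}
\widetilde R(T)\le\frac\Gamma V+E_T\le B_K(T)
\qquad\text{and}\qquad
R(T)\le\widetilde R(T)+R\sqrt{2\log m}.
\end{equation}
In particular, $R(T)\le B_K(T)$ if $m=1$ or if there is no noise.
\end{theorem}
\begin{proof}
See Appendix \ref{app:thm}.
\end{proof}

\begin{remark}
Both regrets are expectations, so \eqref{eq:main} compares numbers and needs no qualifier ``with probability $(1-\delta)^2$''. The constant $K$ does not depend on $T$, $V$, $\beta$, $m$ or the reference. The statement in \cite{huang} leaves $K$ unspecified, while its proof takes $K=\kappa$. That value is too small: Section \ref{ex:N} shows that $K=\Omega(\sqrt N/\log N)$ is necessary. Our $K$ is $O(\sqrt N)$ when $\delta\le N^{-1/3}$.
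\end{remark}

Appendix \ref{app:thm} obtains the theorem from the following inequality, which holds for every $V\ge0$ and every reference, fair or not:
\begin{equation}\label{eq:master}
\frac{\E\|\bm Z_{T+1}\|^2}{2T}+V\widetilde R(T)\le\Gamma+VE_T+\frac1T\sum_{t=1}^T\E\langle\bm Z_t,\beta\one-\bm x^*_t\rangle .
\end{equation}
The regret bound discards the first term. Keeping that term gives fairness.

\begin{theorem}\label{thm:fair}
Suppose that each $\bm I_t$ is drawn from a fixed law independently of the past, and that some policy satisfies \eqref{eq:fair}. Then, for every $V\ge0$ and every $n$,
\[
\beta-\frac1T\sum_{t=1}^T\E[x_{t,n}]\le\frac{\E[Z_{T+1,n}]}{T}\le\sqrt{\frac{2(\Gamma+V\kappa+VE_T)}{T}} .
\]
Hence the queues are mean rate stable and RBCS-F satisfies \eqref{eq:fair}.
\end{theorem}
\begin{proof}
The selection rates of randomized rules that see only $\bm I_t$ form a polytope. Under any policy, $\E[\bm x_t]$ lies in this polytope, as one sees by conditioning on $\bm I_t$. So do the limit points of its time averages. Hence some such rule has all rates at least $\beta$, and it is a fair reference. The second inequality now follows from \eqref{eq:master}, $\widetilde R(T)\ge-\kappa$ and Jensen's inequality. The first holds because $Z_{T+1,n}\ge\sum_{t\le T}(\beta-x_{t,n})$ by \eqref{eq:queue}.
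\end{proof}

\subsubsection{Comparison with the Optimal Value}
In a memoryless environment, weak duality lets us compare with all policies that satisfy \eqref{eq:fair}, whether or not they satisfy \eqref{eq:ref}.

\begin{corollary}
Suppose that each pair $(\bm I_t,\bm\tau^*_t)$ is drawn from a fixed law independently of the past, and that \eqref{eq:fair} is feasible. Let $\mathrm{OPT}$ be the infimum of $\limsup_T\frac1T\sum_{t\le T}\E f(\cS_t,\bm\tau_t^*)$ over all policies satisfying \eqref{eq:fair}. Then RBCS-F has
\[
\frac1T\sum_{t=1}^T\E f(\cS_t,\bm\tau_t^*)\le\mathrm{OPT}+B_K(T)\qquad(V>0,\ T\ge1).
\]
\end{corollary}
\begin{proof}
For $\bm z\ge0$ let $g(\bm z)=\E\min_{\cS\in\cC_t}\{Vf(\cS,\bm\tau_t^*)+\langle\bm z,\beta\one-\one_{\cS}\rangle\}$, which does not depend on $t$. Insert the selections of any policy satisfying \eqref{eq:fair}, average over $t$ and pass to the limit. This gives $g(\bm z)\le V\cdot\mathrm{OPT}$. Let $\cS_t^*$ attain the minimum at $\bm z=\bm Z_t$. By independence,
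$\E[Vf(\cS^*_t,\bm\tau_t^*)+\langle\bm Z_t,\beta\one-\bm x_t^*\rangle]=\E g(\bm Z_t)\le V\cdot\mathrm{OPT}$. Substitute this in \eqref{eq:master}.
\end{proof}

\section{Counterexamples}\label{sec:examples}
This section explains the form of Theorem \ref{thm:regret} and plays no part in its proof. We use contexts of the kind considered in \cite{huang}, namely $\bm c_{t,n}=(1,s_{t,n},1)^\top$, where $s_{t,n}=0$ if $n$ was selected in round $t-1$ and $s_{t,n}=1$ otherwise. We take $\bm\theta_n^*=(b_n/2,h_n,b_n/2)^\top$, so that $\tau^*_{t,n}=b_n+h_ns_{t,n}$. Except in the last example, $h_n=0$ and all clients are always available. In the examples with $m=1$, any admissible noise may be used.

\subsection{The Published Bound Fails for Realized Regret}
Fix $m\ge2$ and $\beta\in(0,1/4)$. Let $\epsilon$ be a bounded, nonconstant, centered $R$-sub-Gaussian variable, and let $\gamma>0$ be the expected maximum of $m$ independent copies of it. Choose $b>\sup|\epsilon|$. Split $N=2m$ clients into groups $\mathcal A$ and $\mathcal B$ of size $m$. All exchange times are independent. They are distributed as $b+\epsilon$ in $\mathcal A$ and as $b+\beta\gamma+\beta\epsilon$ in $\mathcal B$.

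Let $p_T$ be the expected fraction of the first $T$ rounds in which RBCS-F does not select $\mathcal A$. The reference that selects $\mathcal B$ with probability $\beta$, and $\mathcal A$ otherwise, is fair. Against it $\widetilde R(T)=\beta\gamma(p_T-\beta)$, so Theorem \ref{thm:regret} gives
\[
\gamma p_T\le\beta\gamma+\frac{\Gamma}{\beta V}+o(1).
\]
The expected round length is $b+\gamma$ for $\mathcal A$ and at least $b$ for any other set. The average for RBCS-F is therefore at least $b+(1-p_T)\gamma$.

On the other hand, selecting $\mathcal A$ with probability $\beta$, and $\mathcal B$ otherwise, satisfies \eqref{eq:fair} and has expected round length $\beta(b+\gamma)+(1-\beta)(b+2\beta\gamma)\le b+3\beta\gamma$. Against this fair reference, and hence also against any optimal policy,
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}R(T)\ge(1-4\beta)\gamma-\frac{\Gamma}{\beta V}.
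\end{equation}
Since $B_K(T)\to\Gamma/V$, the claim $R(T)\le B_K(T)$ fails for large $V$ and $T$, whatever the constant $K$. For instance, take $m=2$, $\beta=0.1$, $V=20$ and $\epsilon$ uniform on $(-9,9]$, so that $\gamma=3$. Then \eqref{eq:lower} gives $0.79$, whereas $B_K(T)\to0.101$. The faulty step in \cite[Appendix C]{huang} is the identity $\E[\tau_{t,s}]=\tau^*_{t,s}$, applied to the client $s$ with the largest \emph{realized} time.

For sharpness, let $\epsilon$ be a $\mathcal N(0,R^2)$ variable conditioned on a long symmetric interval. It is $R$-sub-Gaussian, because the conditioning can only decrease $\E\cosh(\Lambda\epsilon)$. As the interval grows, $\gamma$ tends to the expected maximum of $m$ independent such Gaussians, which is $(1-o(1))R\sqrt{2\log m}$ as $m\to\infty$. Taking $\beta$ small and then $V$ large in \eqref{eq:lower} shows that the extra term in \eqref{eq:main} is asymptotically sharp, including its constant.

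\subsection{The Constant Must Grow with the Number of Clients}\label{ex:N}
Let $m=1$, $\beta=1/(2N)$, $b_1=1$ and $b_n=2$ for $n>1$. A client that has never been selected has $\bar\tau_{t,n}=0$ and a strictly longer queue than every client that has been. So RBCS-F selects each client once in the first $N$ rounds. The optimal stationary policy selects each slow client with probability $\beta$, and against it $R(N)=\widetilde R(N)=\frac12-\frac1{2N}$. With $V=N^2$ and $R,S,L,\lambda,\delta$ fixed, $B_K(N)=O(\max\{K,1\}\log N/\sqrt N)$. Hence $K=\Omega(\sqrt N/\log N)$, although $\kappa=2$.

\subsection{Long-Term Optimality Does Not Replace Condition \eqref{eq:ref}}
Let $m=1$, $N=2$, $\beta=1/4$ and $(b_1,b_2)=(1,2)$. A policy may select client 1 for the first $T$ rounds and still be optimal in the long term. Against it, Theorem \ref{thm:fair} gives $R(T)=\widetilde R(T)\ge\beta-O(T^{-1/2})$. For any fixed $K$ and $V>\Gamma/\beta$, this exceeds $B_K(T)$ when $T$ is large.

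\subsection{Both Policies Must Face the Same Contexts}
One might hope to evaluate the optimal policy with its own cold-start flags. The bound then fails again. Let $m=1$, $N=2$ and $\beta=0.01$. Client 1 has $(b_1,h_1)=(1,2)$ and is available independently with probability $0.9$. Client 2 has $(b_2,h_2)=(2,0)$ and is always available. Let $r_T$ and $p_T$ be the expected fractions of rounds in which RBCS-F selects client 1, and selects it cold, respectively.

Consider the reference that, with probability $2\beta$, selects client 1 if possible, and otherwise selects the available client with the smaller current mean. It is fair, and its expected excess over the smallest available mean is at most $2\beta$. A cold start of client 1 has excess $1$, so Theorem \ref{thm:regret} gives $p_T\le2\beta+\Gamma/V+o(1)$. A warm selection needs a selection in the preceding round and availability in the present one, so $r_T\le p_T+0.9r_T$. The average round length of RBCS-F is thus at least $2-r_T\ge1.8-10\Gamma/V-o(1)$. Yet the policy that selects client 1 whenever possible satisfies \eqref{eq:fair}, and with its own flags it averages $0.1\cdot2+0.9\cdot1.2=1.28$. The gap persists as $V\to\infty$.

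\section{Conclusion and Future Prospect}
A fixed-time bound on the expected overshoot, inserted into a pathwise drift inequality, gives both the regret and the fairness guarantees of RBCS-F. The published regret bound holds for mean exchange times against a fair reference. For realized times, an additional $R\sqrt{2\log m}$ is sufficient and asymptotically necessary. We do not know whether the term of $K$ that is linear in $N$ is needed at fixed $\delta$. It would also be useful to have a selection rule that accounts for the spread of the exchange times and for the future cost of cold starts.

\appendices
\section{Proof of Lemma \ref{lem}}\label{app:lem}
\begin{proof}
Fix $t$ and $n$, and drop the index $n$. Write $\mathbf H=\mathbf H_{t-1}$ and $\bm\xi=\sum_{s<t}x_s\epsilon_s\bm c_s$. Then $\hat\tau_t-\tau_t^*=\bm c_t^\top\mathbf H^{-1}(\bm\xi-\lambda\bm\theta^*)$. By Cauchy--Schwarz and $\mathbf H\succeq\lambda\mathbf I$,
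\[
|\hat\tau_t-\tau^*_t|\le w_t\big(\|\bm\xi\|_{\mathbf H^{-1}}+\sqrt\lambda\,S\big).
\]
If $R=0$, the noise vanishes and $\rho_t=0$. Otherwise put $y=\|\bm\xi\|_{\mathbf H^{-1}}/R$, $q=1+tL^2/\lambda$ and $a=\sqrt{3\log(q/\delta)}$. For $y\ge a$ we have $y-a\le e^{(y-a)^2/2}\le e^{(y^2-a^2)/2}$. Therefore
\begin{equation}\label{eq:over}
\rho_t\le Rw_t[y-a]^+\le Rw_t\,(\delta/q)^{3/2}e^{y^2/2}.
\end{equation}

Let $\sigma_1\le\sigma_2\le\sigma_3\le q$ be the eigenvalues of $\mathbf H/\lambda$, and let $D$ be their product. The width cancels the smallest of them:
\begin{equation}\label{eq:cancel}
w_t^2D\le\frac{L^2}{\lambda\sigma_1}\,\sigma_1\sigma_2\sigma_3\le\frac{L^2q^2}{\lambda}\le\frac{q^3}{t}.
\end{equation}
With \eqref{eq:over}, this gives $\rho_t\le R\,\delta^{3/2}t^{-1/2}\cdot D^{-1/2}e^{y^2/2}$.

It remains to check that $\E[D^{-1/2}e^{y^2/2}]\le1$. For fixed $\bm v\in\mathbb R^3$, apply \eqref{eq:subg} with the $\cF_s$-measurable value $\Lambda=x_s\bm v^\top\bm c_s/R$, successively for $s=t-1,\dots,1$. This shows that
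\[
M(\bm v)=\exp\Big(\bm v^\top\bm\xi/R-\tfrac12\bm v^\top(\mathbf H-\lambda\mathbf I)\bm v\Big)
\]
has expectation at most $1$. By Tonelli's theorem, so does its average over $\bm v\sim\mathcal N(\bm 0,\lambda^{-1}\mathbf I)$. Completing the square, that average is
\[
\Big(\frac\lambda{2\pi}\Big)^{3/2}\int_{\mathbb R^3}e^{\bm v^\top\bm\xi/R-\bm v^\top\mathbf H\bm v/2}\,d\bm v=D^{-1/2}e^{y^2/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:regret}}\label{app:thm}
\begin{proof}
We first prove \eqref{eq:master}. Put $C=\max\{\kappa,2\alpha_T\}$, $u_t=\max_{n\in\cS_t}\min\{1,w_{t,n}\}$ and $P_t=\sum_n\rho_{t,n}$.

\emph{One round.} Let $t\le T$. The definition of the overshoot, with $0\le\tau^*_{t,n}\le\kappa$ and $\bar\tau_{t,n}\ge0$, gives on every sample path
\[
-\rho_{t,n}\le\tau^*_{t,n}-\bar\tau_{t,n}\le\min\{\kappa,2\alpha_tw_{t,n}\}+\rho_{t,n}.
\]
Taking maxima over $\cS_t$ and over $\cS^*_t$,
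\[
f(\cS_t,\bm\tau^*_t)\le f(\cS_t,\bar{\bm\tau}_t)+Cu_t+P_t,\qquad
f(\cS^*_t,\bar{\bm\tau}_t)\le f(\cS^*_t,\bm\tau^*_t)+P_t .
\]
Squaring \eqref{eq:queue}, and comparing $\cS_t$ with $\cS^*_t$ in \eqref{eq:rule}, we also have
\[
\tfrac12\|\bm Z_{t+1}\|^2-\tfrac12\|\bm Z_t\|^2\le\Gamma+\langle\bm Z_t,\beta\one-\bm x_t\rangle,\qquad
Vf(\cS_t,\bar{\bm\tau}_t)\le Vf(\cS^*_t,\bar{\bm\tau}_t)+\langle\bm Z_t,\bm x_t-\bm x^*_t\rangle .
\]
Multiply the first pair of inequalities by $V$ and add the second pair:
\begin{equation}\label{eq:round}
\tfrac12\|\bm Z_{t+1}\|^2-\tfrac12\|\bm Z_t\|^2+V\big[f(\cS_t,\bm\tau^*_t)-f(\cS^*_t,\bm\tau^*_t)\big]
\le\Gamma+\langle\bm Z_t,\beta\one-\bm x^*_t\rangle+V(Cu_t+2P_t).
\end{equation}

\emph{Summation.} Lemma \ref{lem} gives $\sum_{t\le T}\E P_t\le2NR\,\delta^{3/2}\sqrt T$. For $u_t$, use $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$ and the rank-one identity $\det\mathbf H_{t,n}=(1+x_{t,n}w_{t,n}^2)\det\mathbf H_{t-1,n}$:
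\[
\sum_{t\le T}u_t^2\le2\sum_n\sum_{t\le T}\log(1+x_{t,n}w_{t,n}^2)=2\sum_n\log\det(\mathbf H_{T,n}/\lambda)\le6N\ell_T .
\]
The last step is the AM--GM inequality, since $\mathbf H_{T,n}/\lambda$ has trace at most $3+TL^2/\lambda$. By Cauchy--Schwarz, $\sum_{t\le T}u_t\le\sqrt{6NT\ell_T}$. Now sum \eqref{eq:round} over $t\le T$, take expectations and divide by $T$. The result is \eqref{eq:master}. For a fair reference it implies $\widetilde R(T)\le\Gamma/V+E_T$.

\emph{The published form.} Since $A_T\ge\max\{\alpha_T,1\}$, we have $C\le\max\{\kappa,2\}A_T$. Also $A_T\sqrt{6\ell_T}\ge2R\sqrt{3\ell_1}\sqrt{6\ell_1}\ge8R\ell_1$. Applied to the two terms of $E_T$, these bounds give $E_T\le KA_T\sqrt{6\ell_T/T}$.

\emph{Realized times.} Both selections are $\cF_t$-measurable. Jensen's inequality gives $\E f(\cS_t^*,\bm\tau_t)\ge\E f(\cS_t^*,\bm\tau_t^*)$. On the other hand, $f(\cS_t,\bm\tau_t)\le f(\cS_t,\bm\tau_t^*)+\max_{n\in\cS_t}\epsilon_{t,n}$. For nonempty $\cS_t$ and $\Lambda>0$, Jensen's inequality and \eqref{eq:subg} give
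\[
\E\Big[\max_{n\in\cS_t}\epsilon_{t,n}\Bigm|\cF_t\Big]\le\frac1\Lambda\log\sum_{n\in\cS_t}\E\big[e^{\Lambda\epsilon_{t,n}}\mid\cF_t\big]\le\frac{\log m}\Lambda+\frac{\Lambda R^2}2 .
\]
The infimum over $\Lambda$ is $R\sqrt{2\log m}$, which proves the last inequality in \eqref{eq:main}.
\end{proof}
\end{document}
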